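# The Closest Point Gains Fastest: A Short Convergence Proof for Manifold Alignment Aware Ants

Claude

*Autonomous unpublished manuscript*

**The manifold alignment aware ants (M3A) algorithm of Mohammadi, Tino, and Bunte detects low-dimensional structure through the pheromone that random walkers leave on data points. Its main guarantee is that, for a linear manifold, the pheromone converges in two regimes: one ant with an unbounded path, and unboundedly many ants with bounded paths. We prove both cases by one short induction. In every round, the point closest to the estimated manifold has the largest relative gain of pheromone. Every pheromone value, measured against the value at that point, is therefore nonincreasing and has a limit. For one ant, the limiting pheromone and stationary distributions agree, as originally stated. For many ants, this agreement is false as printed unless all weights are equal. We give the exact discrepancy and show that it vanishes when starting positions receive no deposit. The induction also covers transition probabilities with exponents, which the original analysis left aside.**

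## 1 Introduction

Point clouds in astronomy and other fields often contain curves or surfaces obscured by noise. To expose them, Mohammadi, Tino, and Bunte (2022), hereafter MTB, release artificial ants that prefer points lying near an estimated tangent space and points carrying much pheromone. The ants themselves deposit this pheromone, so their Markov chain changes from round to round, and it is natural to ask whether the process settles.

MTB's main theoretical result, their theorems 5 to 7, addresses this question for a linear manifold. (Their theorems 1 to 4 are quoted from other sources.) For one ant with an unbounded path, they show that the pheromone converges (theorem 5) and approaches the stationary distribution (theorem 6). They first prove that the mean weight increases, by splitting a sum according to sign, and then compare each weight with the limit of that mean. Theorems 7a and 7b make the same two assertions for unboundedly many ants with bounded paths. For theorem 7a, the reader is referred to the proof of theorem 5. However, the sign identity behind that proof, their equation 5.15, does not hold in the second regime, so a further argument is needed.

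The closest other work is in population genetics. With one ant, the update is a pure selection recursion, and comparing each frequency with that of the fittest type is a classical technique for such recursions (see Bürger, 2000). Bliman, Bhaya, Kaszkurewicz, and Jayadeva (2014) treat a related ant model in continuous time. With many ants, a constant term appears and obstructs the direct comparison. Under complete evaporation, the update is then the house-of-cards model of Kingman (1978). For finitely many types, such models can be handled by Perron-Frobenius theory (Moran, 1976) or by a Lyapunov function (Hofbauer, 1985).

The most elementary earlier approach we know is that of Yuan (2017), on which Hénard (2024) bases simplified proofs for Kingman's model. Yuan's theorem 3 allows frequency-dependent fitness and an arbitrary initial distribution, and it implies convergence in the many-ant regime. Its proof uses a comparison lemma, an auxiliary trajectory started at a point mass, and series expansions showing that the two trajectories merge.

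We show that for the uniform initial pheromone assumed by MTB, the classical comparison of ratios works despite the constant term. Our argument differs from the earlier ones in three respects:

1. It treats both regimes at once, with no case distinction.
2. It follows a single trajectory and needs no series, eigenvector, or Lyapunov function. No equilibrium has to be constructed or shown to be unique.
3. Its only convergence criterion is that a nonincreasing positive sequence has a limit.

Tracking the largest coordinatewise growth factor of an iteration is an old idea, familiar from Collatz (1942). Our contribution is the induction in lemma 1, which shows that this largest factor always belongs to the same point. We know of no earlier use of it.

Section 2 derives the pheromone recursion. Section 3 proves its convergence, recovers MTB's statements with the necessary correction to theorem 7b, and restores the exponents. Section 4 concludes.

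## 2 Background and Notation

We work in the setting of MTB's section 5.2. There are $N$ data points, all of them neighbors of one another and of themselves. A point at distance $\delta_i$ from the subspace estimated by principal component analysis (PCA) has weight $w_i=1-\delta_i/\alpha$, where $\alpha$ makes all weights positive. We number the points so that

$$w_1\ge w_2\ge\cdots\ge w_N>0.$$

Nothing else about the weights will be used.

Let $f_i^{(t)}$ be the pheromone on point $i$ after $t$ rounds, with $f_i^{(0)}=1/N$. During round $t+1$, an ant at any point jumps to point $i$ with probability

$$\pi_i^{(t+1)}=\frac{w_if_i^{(t)}}{a^{(t)}},\qquad a^{(t)}=\sum_k w_kf_k^{(t)}. \tag{2.1}$$

Every row of the transition matrix $P$ equals $\pi^{(t+1)}$. Hence $\pi^{(t+1)}$ is the unique stationary distribution, and the positions after the starting one are independent draws from it.

In one round, each of $M$ independent ants starts at a uniformly chosen point and makes $n\ge1$ jumps. Let $V_i$ be the total number of visits to point $i$, starting positions included. With evaporation rate $0<\rho\le1$, the update is

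$$f_i^{(t+1)}=(1-\rho)f_i^{(t)}+\rho\,\frac{V_i}{M(n+1)}.$$

The two regimes are defined by replacing the last fraction with its limit, which the law of large numbers supplies:

- For $M=1$ and $n\to\infty$, the limit is $\pi_i^{(t+1)}$.
- For fixed $n$ and $M\to\infty$, the limit is $\bigl(1/N+n\pi_i^{(t+1)}\bigr)/(n+1)$.

Put $\varepsilon=0$ in the first regime and $\varepsilon=1/(n+1)$ in the second, and let $\kappa=\rho(1-\varepsilon)$. Both updates then read

$$f_i^{(t+1)}=(1-\rho)f_i^{(t)}+\kappa\,\pi_i^{(t+1)}+\frac{\rho\varepsilon}{N}. \tag{2.2}$$

This is MTB's equation 5.10 in the first regime. In the second, it is their equation 5.19, because the occupancy matrix there is $\sum_{q=0}^nP^q=I+nP$.

Equation 2.2 expresses $f^{(t+1)}$ as a convex combination of positive probability vectors, so every $f^{(t)}$ is a positive probability vector. Moreover, if $w_i\ge w_j$ and $f_i^{(t)}\ge f_j^{(t)}$, then each term on the right is at least as large for $i$ as for $j$. Thus, for every $t$,

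$$w_i\ge w_j\quad\Longrightarrow\quad f_i^{(t)}\ge f_j^{(t)}, \tag{2.3}$$

which is the sorting property in MTB's corollaries 2 and 4.

## 3 Theoretical Analysis

### 3.1 Convergence of the Pheromone Distribution

This section contains the entire convergence proof. Define the growth factor of point $i$ by $g_i^{(t)}=f_i^{(t+1)}/f_i^{(t)}$.

**Lemma 1.** *For every $i$ and every $t\ge0$, we have $g_i^{(t)}\le g_1^{(t)}$.*

**Proof.** Since $f_i^{(0)}=1/N$, we have $g_i^{(0)}=1-\rho+\kappa w_i/a^{(0)}+\rho\varepsilon$, which is largest at $i=1$.

Assume the claim for $t$. Subtract equation 2.2 from the same equation one round later, and divide by $f_i^{(t+1)}$. The constant term cancels, leaving

$$g_i^{(t+1)}-1=(1-\rho)\left(1-\frac1{g_i^{(t)}}\right)+\kappa\,w_iB_i,\qquad B_i=\frac1{a^{(t+1)}}-\frac1{g_i^{(t)}a^{(t)}}. \tag{3.1}$$

By the hypothesis, the first term on the right and $B_i$ are both largest at $i=1$. Also $B_1\ge0$, because

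$$a^{(t+1)}=\sum_k g_k^{(t)}w_kf_k^{(t)}\le g_1^{(t)}a^{(t)}.$$

Hence $w_iB_i\le w_iB_1\le w_1B_1$, and the claim holds for $t+1$. □

**Theorem 1.** *In both regimes, the limits $f_i^*=\lim_{t\to\infty}f_i^{(t)}$ and $\pi_i^*=\lim_{t\to\infty}\pi_i^{(t)}$ exist for every $i$, and*

$$f_i^*=(1-\varepsilon)\,\pi_i^*+\frac{\varepsilon}{N}. \tag{3.2}$$

**Proof.** By lemma 1, the positive ratio $r_i^{(t)}=f_i^{(t)}/f_1^{(t)}$ is nonincreasing in $t$, so it converges. Therefore

$$f_i^{(t)}=\frac{r_i^{(t)}}{\sum_k r_k^{(t)}}\qquad\text{and}\qquad \pi_i^{(t+1)}=\frac{w_ir_i^{(t)}}{\sum_k w_kr_k^{(t)}}$$

converge too, their denominators being at least $1$ and $w_1$, respectively. Letting $t\to\infty$ in equation 2.2 gives equation 3.2, since $\rho>0$. □

### 3.2 The Limit in the Two Regimes

We now read off MTB's statements from theorem 1.

*3.2.1 One Ant, Long Walks.* The following corollary contains their theorems 5 and 6 and their corollary 3. It also identifies the limit.

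**Corollary 1.** *For $\varepsilon=0$, the distributions $f^{(t)}$ and $\pi^{(t)}$ converge to a common limit, so $\max_i|f_i^{(t)}-\pi_i^{(t)}|\to0$. This limit is uniform on the points of largest weight.*

**Proof.** Theorem 1 gives $f^*=\pi^*$. By equation 2.1, this means $f_i^*(w_i-a^*)=0$ for every $i$, where $a^*=\sum_kw_kf_k^*$. Equation 2.3 gives $f_1^*\ge1/N$, so $a^*=w_1$, and $f_i^*=0$ whenever $w_i<w_1$. Points of equal weight carry equal pheromone, again by equation 2.3. □

*3.2.2 Many Ants, Short Walks.* Part a below is MTB's theorem 7a. Parts b and c settle their theorem 7b, which asserts that $f^{(t)}-\pi^{(t)}\to0$.

**Corollary 2.** *Consider unboundedly many ants, each making $n$ jumps per round.*

*(a) Every pheromone value $f_i^{(t)}$ converges.*

*(b) For every $i$,*

$$\lim_{t\to\infty}\bigl(f_i^{(t)}-\pi_i^{(t)}\bigr)=\frac1{n+1}\left(\frac1N-\pi_i^*\right).$$

*These limits have absolute value less than $1/(n+1)$. They all vanish if and only if all weights are equal.*

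*(c) If starting positions are not counted as visits, and the counts are divided by $Mn$, then $f^{(t)}$ and $\pi^{(t)}$ converge to a common limit for all weights.*

**Proof.** Part a and the formula in part b are theorem 1 with $\varepsilon=1/(n+1)$, and the bound follows from $|1/N-\pi_i^*|<1$. If all the limits vanish, then $f_i^*=\pi_i^*=1/N$ for every $i$, and equation 2.1 forces the weights to be equal. Conversely, equal weights keep both distributions uniform in every round. In part c, every counted position has distribution $\pi^{(t+1)}$, so the update is equation 2.2 with $\varepsilon=0$, and corollary 1 applies. □

Thus theorem 7b cannot hold as printed. Its proof applies MTB's equation 5.21, which says that the rows of $P^q$ equal the stationary distribution, to all $0\le q\le n$. This is correct for $q\ge1$, but $P^0$ is the identity matrix. Omitting that term leads to part c.

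For a concrete example, take the eight points $(\pm1,0)$, $(\pm2,0)$, and $(\pm1,\pm3/5)$. PCA returns the horizontal axis. With $\alpha=1$, the four points on the axis have weight $1$, and the other four have weight $2/5$. Let $n=1$, and let $x$ be the total limiting pheromone on the axis. The limiting stationary mass of the axis is $5x/(2+3x)$, so equation 3.2 becomes

$$x=\frac12\cdot\frac{5x}{2+3x}+\frac14,\qquad\text{that is,}\qquad(3x-2)(4x+1)=0.$$

For every evaporation rate, the axis therefore holds $2/3$ of the pheromone in the limit, but $5/6$ of the stationary mass.

### 3.3 Transition Probabilities with Exponents

The M3A algorithm balances weights against pheromone through a parameter $\gamma\in[0,1]$. When all points are neighbors, its transition rule (MTB's equation 4.2) is

$$\pi_i^{(t+1)}=\frac{w_i^{1-\gamma}\bigl(f_i^{(t)}\bigr)^\gamma}{a^{(t)}},\qquad a^{(t)}=\sum_kw_k^{1-\gamma}\bigl(f_k^{(t)}\bigr)^\gamma. \tag{3.3}$$

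MTB remove the exponents for tractability, which gives equation 2.1. Although it is not needed for their theorems, one more observation lets us keep the exponents.

**Theorem 2.** *Lemma 1 and theorem 1 remain true when equation 3.3 replaces equation 2.1. If $\varepsilon=0$ and $\gamma<1$, then $f_i^*=\pi_i^*=w_i/\sum_kw_k$.*

**Proof.** Put $y_i^{(t)}=f_i^{(t)}/w_i$. Dividing equation 2.2 by $w_i$ gives

$$y_i^{(t+1)}=(1-\rho)\,y_i^{(t)}+\frac{\kappa}{a^{(t)}}\bigl(y_i^{(t)}\bigr)^\gamma+\frac{\rho\varepsilon}{Nw_i}.$$

Since $y_i^{(0)}=1/(Nw_i)$, induction shows that $y_i^{(t)}$ is always smallest at $i=1$. Hence the positive quantity

$$s_i^{(t)}=\frac{\pi_i^{(t+1)}}{f_i^{(t)}}=\frac{\bigl(y_i^{(t)}\bigr)^{\gamma-1}}{a^{(t)}}$$

is always largest at $i=1$.

Now repeat the induction of lemma 1. The factor $g_i^{(0)}=1-\rho+\kappa s_i^{(0)}+\rho\varepsilon$ is largest at $i=1$, and equation 3.1 becomes

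$$g_i^{(t+1)}-1=(1-\rho)\left(1-\frac1{g_i^{(t)}}\right)+\kappa\,s_i^{(t+1)}C_i,\qquad C_i=1-\frac{a^{(t+1)}}{\bigl(g_i^{(t)}\bigr)^\gamma a^{(t)}}.$$

The hypothesis gives $C_i\le C_1$. It also gives $a^{(t+1)}\le(g_1^{(t)})^\gamma a^{(t)}$, so $C_1\ge0$. Both terms on the right are therefore largest at $i=1$, which completes the induction.

The ratios $r_i^{(t)}$ are thus nonincreasing, and they are at least $w_i/w_1$ because $y_i^{(t)}\ge y_1^{(t)}$. It follows that $f^{(t)}=r^{(t)}/\sum_kr_k^{(t)}$ converges to a positive vector. Equation 3.3 then gives the convergence of $\pi^{(t)}$, and equation 2.2 gives equation 3.2.

If $\varepsilon=0$, the equality $f^*=\pi^*$ says that $(w_i/f_i^*)^{1-\gamma}$ does not depend on $i$. For $\gamma<1$, this makes $f^*$ proportional to $w$. □

## 4 Conclusion

The convergence of the M3A pheromone on a linear manifold rests on one inequality: no point gains pheromone at a higher relative rate than the closest one. Subtracting two consecutive updates proves this in both regimes. MTB's theorems 5, 6, and 7a follow under their original hypotheses, together with the correct form of theorem 7b.

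The limits also show the role of the exponents. Without them, a single ant eventually concentrates all pheromone on the closest points. With $\gamma<1$, the pheromone becomes proportional to the weights and retains the full ranking by distance. Like the original theorems, these results concern the two limiting regimes with all points mutual neighbors. They make no claim about finite random walks on general neighborhood graphs.
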